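# Conformal e-prediction for quantum change detection without disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend conformal e-prediction to finite-dimensional quantum observations and obtain change detection procedures that leave every IID stream exactly in its original state. Suppose false alarms have rate at most $1/c$, the pre-change state is invertible, the post-change source is stationary and ergodic, and the change-point $\nu$ satisfies $\log c\ll\nu\le c$. A single procedure, which knows neither state and holds back only the last $L\gg\log c$ observations, then attains the delay of the best destructive procedure that knows both. Delays are compared in probability and to first order.

The condition $L\gg\log c$ is necessary whenever the one-observation states before and after the change do not commute. For $1\ll L\ll\log c$ we also find the optimal delay, which depends only on the spectra of these states and the post-change entropy rate.

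## Contents

1. Introduction
2. Non-disturbing monitors
3. Operator Roberts–Shiryaev procedure
4. Window-limited procedures
5. Lower bounds
6. Comparison with existing methods
7. Conclusion

Appendix A. Lemmas on ergodic sources

## 1 Introduction

Vovk [21] proposed to detect violations of the IID assumption by adding up products of conformal e-values. He proved that this Roberts–Shiryaev procedure is asymptotically valid and left efficiency and non-asymptotic validity open. We study these questions for quantum observations, where looking at the data usually damages them. Our requirement is that IID data pass through the procedure exactly unchanged, whatever their common state.

This requirement forces the conformal approach: the procedure can only compare observations with each other, by means of permutations (Proposition 1). The restriction costs little. Any procedure at all can be imitated by a non-disturbing one, on all inputs at once, at the price of a polynomial factor in the probability of a false alarm. We find the exact order of this factor (Theorem 1).

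The main results, Theorems 2 and 3, concern procedures that must pass each observation on to its user after $L$ steps. Let the false alarm rate be at most $1/c$, let the pre-change state $\rho$ be invertible, and let the post-change source $\xi$ be stationary and ergodic, possibly entangled. Write $I$ for the relative entropy rate of $\xi$ with respect to $\rho$, and $I_0\le I$ for its minimum over all rotations $U\rho U^*$ of $\rho$. For change-points $\log c\ll\nu\le c$, the best delay of a non-disturbing procedure is as follows.

| Window | Best delay divided by $\log c$ |
|---|---|
| $L/\log c\to\infty$ | $1/I$, the optimum over all procedures |
| $L=O(\log c)$ | strictly above $1/I$, if $\rho$ and the marginal $\xi_1$ do not commute |
| $L\to\infty$, $L=o(\log c)$ | $1/I_0$ |

The first and third rows are attained without knowing $\rho$ or $\xi$. All statements about delays are in probability, as $c\to\infty$.

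The closest earlier results attain the delay $\log c/I$ for a known $\rho$ and an IID $\xi$, using measurements that consume the observations [8, 9]. Section 6 has further details.

Informally, evidence for different change-points is given by non-commuting operators. These have no maximum but do have a sum, and a sum is all that the Roberts–Shiryaev procedure needs. The window matters because the eigenvalues of $\rho$ can be learned without disturbance, whereas knowledge of its eigenvectors has to be borrowed from the observations being held back.

## 2 Non-disturbing monitors

The *observation space* is $\mathbf Z=\mathbb C^r$, with $r\ge2$ fixed. A state of $n$ observations is a density operator $\omega$ on $\mathbf Z^{\otimes n}$. It is *IID* if $\omega=\rho^{\otimes n}$, in which case we write $\mathbb P_\rho$ for probabilities. It is *exchangeable* if it commutes with all permutations of the observations.

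An *effect* is an operator $0\le T\le1$. An operator on some of the observations is extended by the identity on the others. Logarithms are natural, $H$ is Shannon or von Neumann entropy, and spectra are listed in decreasing order.

A *monitor* has a private quantum memory, a separable Hilbert space that starts in a fixed pure state. At step $n$ it receives the $n$th observation. It then applies an instrument with outcomes "alarm" and "continue" to the memory and observations $1,\dots,n$. After an alarm it does nothing. We denote a monitor by its alarm time $\tau$. It determines effects $W_n$ on $\mathbf Z^{\otimes n}$ such that, for every input $\omega$,
$$
1=W_0\ge W_1\ge W_2\ge\dots,\qquad \mathbb P(\tau>n)=\operatorname{tr}\omega W_n. \tag{1}
$$

A monitor is *valid at level* $c>1$ if
$$
\mathbb P_\rho(\tau=n\mid\tau\ge n)\le 1/c\quad\text{for all $\rho$ and $n$}. \tag{2}
$$
If it is restarted on fresh observations after each alarm, the number of false alarms in $n$ steps is stochastically dominated by $\mathrm{Bin}(n,1/c)$. This is a non-asymptotic form of the validity considered in [21].

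A monitor is *non-disturbing* if, for all $\rho$ and $n$, on input $\rho^{\otimes n}$ the state of the observations after step $n$, averaged over the outcomes, is again $\rho^{\otimes n}$. No experiment on an IID stream can then reveal that it has been monitored.

We use the following standard facts of Schur–Weyl duality [13]. We have
$$
\mathbf Z^{\otimes n}=\bigoplus_\lambda Q_\lambda\otimes V_\lambda,
$$
where $\lambda=(\lambda_1\ge\dots\ge\lambda_r\ge0)$ ranges over the *diagrams* with $n$ boxes. Let $q_\lambda$ and $v_\lambda$ be the dimensions of the two factors, and let $\Pi_\lambda$ project onto the summand.

The permutations span the algebra $\mathcal A_n=\bigoplus_\lambda 1\otimes\operatorname{End}V_\lambda$, which is the commutant of the unitaries $U^{\otimes n}$. The latter span $\bigoplus_\lambda\operatorname{End}Q_\lambda\otimes1$, whose dimension is
$$
N_n:=\sum_\lambda q_\lambda^2=\binom{n+r^2-1}{r^2-1}.
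$$
If $\rho$ has spectrum $p$ and $p^\lambda:=\prod_ip_i^{\lambda_i}$, then, uniformly in $\lambda$,
$$
q_\lambda\le(n+1)^{r(r-1)/2},\qquad \log v_\lambda=nH(\lambda/n)+O(\log n),\qquad \Pi_\lambda\rho^{\otimes n}\le p^\lambda\Pi_\lambda. \tag{3}
$$

The diagram plays the role of the bag of observations. The average of $X\in\mathcal A_n$ over all permutations is
$$
\sum_\lambda t_\lambda(X)\Pi_\lambda,\qquad t_\lambda(X):=\frac{\operatorname{tr}\Pi_\lambda X}{\operatorname{tr}\Pi_\lambda}.
$$
A *conformal e-variable* is a positive $S\in\mathcal A_n$ with $t_\lambda(S)\le1$ for all $\lambda$. It satisfies $\operatorname{tr}\omega S\le1$ for every exchangeable $\omega$.

**Proposition 1.** *A sequence of effects as in (1) comes from a non-disturbing monitor if and only if $W_n\in\mathcal A_n$ for all $n$.*

Necessity is an instance of the theory of Koashi and Imoto [17], and sufficiency uses a construction familiar from quantum strategies [11]. We give a direct proof.

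*Proof.* Let $\Phi(X)=\sum KXK^*$ be the channel that a non-disturbing monitor applies to the observations in $n$ steps. Here each $K$ is obtained by fixing a Kraus operator at every step and a basis vector of the final memory. The polynomial map $A\mapsto\Phi(A^{\otimes n})-A^{\otimes n}$ vanishes on positive matrices, hence everywhere. For $G=U^{\otimes n}$ this gives
$$
\sum\|KG-GK\|_2^2=2r^n-2\operatorname{Re}\operatorname{tr}G^*\Phi(G)=0.
$$
So every $K$ lies in $\mathcal A_n$. Hence so does $W_n$, which is a sum of some of the $K^*K$.

Conversely, at step $n$ use the Kraus operators
$$
W_n^{1/2}W_{n-1}^{-1/2}\ \text{ (continue)},\qquad (W_{n-1}-W_n)^{1/2}W_{n-1}^{-1/2}\ \text{ (alarm)}.
$$
The inverses are taken on the support, and the projection onto $\ker W_{n-1}$ is added as a further alarm operator. The products telescope. After $n$ steps the overall Kraus operators are $W_n^{1/2}$ and $(W_{i-1}-W_i)^{1/2}$, $i\le n$. They are self-adjoint elements of $\mathcal A_n$, so for every exchangeable $\omega$,
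$$
\sum K\omega K=\omega\sum K^2=\omega. \tag{4}
$$
□

## 3 Operator Roberts–Shiryaev procedure

The procedure of [21] raises its first alarm when $S_1+\dots+S_n$ reaches a threshold, where $S_i$ is the product of the first $i$ conformal e-values. Given positive operators $S_i\in\mathcal A_i$ and a parameter $b>0$, the *operator Roberts–Shiryaev procedure* is the monitor constructed in Proposition 1 from
$$
W_n:=\left(1+\frac{S_1+\dots+S_n}{b}\right)^{-1}. \tag{5}
$$
For commuting $S_i$ this is the original rule with a randomized threshold.

Inversion reverses the operator order. Therefore the $W_n$ decrease, and for every input $\omega$,
$$
\mathbb P(\tau\le n)\le\frac1b\sum_{i\le n}\operatorname{tr}\omega S_i, \tag{6}
$$
$$
\mathbb P(\tau>n)\le\operatorname{tr}\omega(1+X/b)^{-1}\quad\text{whenever }0\le X\le S_1+\dots+S_n. \tag{7}
$$
By (7), the evidence $X$ is not spoiled by the earlier measurements, even if they do not commute with it. This makes the procedure universal.

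**Theorem 1.** *Let $\tau'$ be any monitor, let $\alpha_n:=\sup_\rho\mathbb P_\rho(\tau'\le n)$, and let $\delta\in(0,1)$. There is a non-disturbing monitor $\tau$ such that, for all $n$,*
$$
\mathbb P(\tau\le n)\ge(1-\delta)\,\mathbb P(\tau'\le n)\quad\text{on every input}, \tag{8}
$$
$$
\mathbb P(\tau\le n)\le N_n\alpha_n/\delta\quad\text{on every exchangeable input}. \tag{9}
$$
*The order $N_n\asymp n^{r^2-1}$ is optimal. For each large $n$ there is a monitor $\tau'$ with $\alpha_n>0$ such that every non-disturbing $\tau$ satisfying (8) has*
$$
\sup_\rho\mathbb P_\rho(\tau\le n)\ge(1-\delta-o(1))N_n\alpha_n.
$$

*Proof.* As in the postselection technique [6], let $\Omega_n$ be the mean of $\rho^{\otimes n}$ when $\rho$ is the marginal of a uniformly random unit vector in $\mathbf Z\otimes\mathbf Z$. It is the partial trace of the normalized projection onto $\operatorname{Sym}^n(\mathbf Z\otimes\mathbf Z)\cong\bigoplus_\lambda Q_\lambda\otimes Q_\lambda$. Thus
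$$
\Omega_n=\frac1{N_n}\sum_\lambda\frac{q_\lambda}{v_\lambda}\Pi_\lambda.
$$

We first show that for every positive $T$ on $\mathbf Z^{\otimes n}$ there is a conformal e-variable $S$ with
$$
T\le(N_n\operatorname{tr}\Omega_nT)\,S. \tag{10}
$$
Put $T_\lambda:=\Pi_\lambda T\Pi_\lambda$, $a_\lambda:=(q_\lambda/v_\lambda)\operatorname{tr}T_\lambda$, and $a:=\sum a_\lambda=N_n\operatorname{tr}\Omega_nT$. Omitting the blocks with $a_\lambda=0$, the Cauchy–Schwarz inequality gives
$$
T\le\sum_\lambda\frac a{a_\lambda}T_\lambda.
$$
The same inequality, applied to a basis of $Q_\lambda$, gives $T_\lambda\le q_\lambda\,1\otimes\operatorname{tr}_{Q_\lambda}T_\lambda$. So (10) holds with
$$
S:=\bigoplus_\lambda\frac{q_\lambda}{a_\lambda}\,1\otimes\operatorname{tr}_{Q_\lambda}T_\lambda,
$$
and $t_\lambda(S)=1$ on each retained block.

Let $W'_n$ be the effects of $\tau'$. Let $S_i$ be the right-hand side of (10) for $T=W'_{i-1}-W'_i$, and use (5) with $b=\delta$. Since
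$$
\sum_{i\le n}N_i\operatorname{tr}\Omega_i(W'_{i-1}-W'_i)\le N_n\operatorname{tr}\Omega_n(1-W'_n)\le N_n\alpha_n,
$$
(6) gives (9). The effect $X:=1-W_n'$ satisfies $X\le S_1+\dots+S_n$ and $(1+X/\delta)^{-1}\le1-(1-\delta)X$. So (7) gives (8).

For optimality, let $\Gamma:=\{\lambda:v_\lambda\ge q_\lambda\}$. By (3), a diagram outside $\Gamma$ has $n-\lambda_1=O(\log n)$. There are $O(\log^{r-1}n)$ such diagrams, each with $q_\lambda^2=O(n^{r^2-r})$. Hence $\sum_\Gamma q_\lambda^2=(1-o(1))N_n$.

For $\lambda\in\Gamma$ choose orthonormal bases of $Q_\lambda$ and $V_\lambda$, and set
$$
e_\lambda:=\sum_{i\le q_\lambda}|i\rangle\otimes|i\rangle,\qquad \psi:=\sum_\Gamma\sqrt{v_\lambda}\,e_\lambda,\qquad \phi:=\sum_\Gamma\frac{q_\lambda}{\sqrt{v_\lambda}}\,e_\lambda.
$$
Let $\tau'$ act only at step $n$, raising an alarm with the effect $\psi\psi^*/\|\psi\|^2$. Since
$$
\langle\psi,\rho^{\otimes n}\psi\rangle=\sum_\Gamma\operatorname{tr}\Pi_\lambda\rho^{\otimes n}\le1,
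$$
we have $0<\alpha_n\le\|\psi\|^{-2}$.

If $\tau$ is non-disturbing and satisfies (8), then $X:=1-W_n$ lies in $\mathcal A_n$ and $X\ge(1-\delta)\alpha_n\psi\psi^*$. Therefore
$$
N_n\operatorname{tr}\Omega_nX=\sum_\lambda q_\lambda^2t_\lambda(X)\ge\langle\phi,X\phi\rangle\ge(1-\delta)\alpha_n\Big(\sum_\Gamma q_\lambda^2\Big)^2.
$$
Finally, $\sup_\rho\mathbb P_\rho(\tau\le n)\ge\operatorname{tr}\Omega_nX$. □

## 4 Window-limited procedures

The monitor in Theorem 1 keeps all the observations. We say that a monitor has *window* $L$ if step $n$ acts only on the memory and the last $L$ observations. The older ones are then free to be used.

A *source* $\xi=(\xi_1,\xi_2,\dots)$ is a consistent sequence of states $\xi_d$ on $\mathbf Z^{\otimes d}$. It is *stationary* if it is shift-invariant, and *ergodic* if it is an extreme point of the set of stationary sources. Its entropy rate is $h(\xi):=\lim H(\xi_d)/d$.

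In the rest of the paper the input is $\rho^{\otimes\nu}\otimes\xi$, where $\rho$ is invertible and $\xi$ is ergodic. Let $p$ and $x$ be the spectra of $\rho$ and $\xi_1$. Define
$$
I=I(\xi\|\rho):=-\operatorname{tr}\xi_1\log\rho-h(\xi),
$$
$$
I_0:=\min_UI(\xi\|U\rho U^*)=-\sum_ix_i\log p_i-h(\xi).
$$
The minimum over unitaries is attained by aligning the eigenbases. Both rates are nonnegative, and we set $1/0:=\infty$.

If $\xi$ is IID with marginal $\sigma$, then $I$ is the quantum relative entropy $D(\sigma\|\rho)$, and $I_0$ is the Kullback–Leibler divergence of $x$ from $p$. For example, if a qubit in the state $\operatorname{diag}(0.9,0.1)$ starts undergoing a Hadamard gate, then $I=0.4\log9$ and $I_0=0$.

We let $c\to\infty$, allowing $L$ and $\nu$ to depend on $c$. For monitors $\tau_c$ and a constant $a>0$, put
$$
P_c(a):=\mathbb P(\tau_c\le\nu+a\log c\mid\tau_c>\nu).
$$

**Theorem 2.** *In each of the following two cases there are non-disturbing monitors $\tau_c$ with window $L$, valid at level $c$ and depending only on $r$, $c$ and $L$, such that the conclusion holds for every invertible $\rho$, every ergodic $\xi$, and all change-points with $\nu/\log c\to\infty$.*

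*(i) If $L/\log c\to\infty$, then $P_c(a)\to1$ for every $a>1/I$.*

*(ii) If $L\to\infty$ and $L=o(\log c)$, then $P_c(a)\to1$ for every $a>1/I_0$.*

Both monitors look for a stretch of data that can be compressed to well below the entropy of its bag. For classical data this idea appears in [10, 20]. A long window lets us use the diagram of the whole stretch, which estimates the spectrum of a mixture of $\rho$ and $\xi_1$. With a short window we average the diagrams of small blocks, which estimates a mixture of the spectra.

Compression is provided by Lemma 3 in the appendix. It gives operators $\zeta_n\in\mathcal A_n$ with $\operatorname{tr}\zeta_n\le1$ and $\zeta_n\ge r^{-n}/2$. For every ergodic $\xi$, the outcome of measuring $\zeta_n$ in the state $\xi_n$ satisfies
$$
n^{-1}\log\zeta_n\ge-h(\xi)-o_{\mathbb P}(1). \tag{11}
$$

*Proof of Theorem 2.* **Epochs.** Let $\ell:=\min(L,\lceil\log^2c\rceil)$ in case (i), and $\ell:=\lceil\log^2c\rceil$ in case (ii). In both cases $\ell/\log c\to\infty$ and $\log\ell=o(\log c)$.

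Draw $u$ uniformly from $\{1,\dots,\ell\}$. Split the stream into *epochs*, the first of length $u$ and the others of length $\ell$. In each epoch we run afresh a procedure, specified below, that touches only that epoch. Its total probability of raising an alarm will be at most $1/c$ on every IID input.

This implies (2). Given $u$, the epochs are independent on IID input. If $s$ is the probability of an alarm earlier in the current epoch, the conditional probability of an alarm now is at most $(1/c-s)/(1-s)\le1/c$.

Given $u$, the overall Kraus operators will be tensor products of self-adjoint linear combinations of permutations. So the monitor is non-disturbing by (4).

Put $d:=\lfloor a\log c\rfloor$ and $w:=\kappa d$, where the positive integer $\kappa$ will be fixed later. For large $c$ we have $w\le\nu$. Call $u$ *good* if the stretch
$$
\{\nu-w+1,\dots,\nu+d\} \tag{12}
$$
lies in one epoch. The probability that $u$ is not good is at most $(w+d)/\ell\to0$.

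Let $g_u$ be the probability, given $u$, of no alarm in the epochs that end by time $\nu$. Then
$$
(1-1/c)g_u\le\mathbb P(\tau>\nu\mid u)\le g_u.
$$
Apart from the first epoch, the number of these epochs varies with $u$ by at most one. So $g_u/g_{u'}\ge(1-1/c)^2$ for all $u,u'$. It follows that
$$
1-P_c(a)\le(1-1/c)^{-3}\left(\frac{w+d}\ell+\max_{u\text{ good}}\mu_u\right),
$$
where $\mu_u$ is the probability that the procedure in the epoch containing (12) raises no alarm by time $\nu+d$. It remains to specify that procedure and to show that $\mu_u\to0$ uniformly over good $u$.

**Case (i).** On $j+k$ consecutive observations define
$$
E_{j,k}:=(\zeta_j\otimes\zeta_k)\sum_\lambda(\operatorname{tr}\Pi_\lambda)\Pi_\lambda,
$$
where $\lambda$ has $j+k$ boxes. The second factor is central in $\mathcal A_{j+k}$, and
$$
t_\lambda(E_{j,k})=\operatorname{tr}\Pi_\lambda(\zeta_j\otimes\zeta_k)\le1.
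$$
So $E_{j,k}$ is a conformal e-variable.

At the $i$th step of an epoch let $S_i:=\ell^{-2}\sum E_{j,k}$. The sum is over $j,k\ge1$ with $j+k\le i$, and each term acts on the latest $j+k$ observations. Run the operator Roberts–Shiryaev procedure with $b:=c\ell$. Its window is at most $\ell\le L$. By (6), its probability of a false alarm is at most $1/c$.

For good $u$, (7) gives
$$
\mu_u\le\operatorname{tr}(\rho^{\otimes w}\otimes\xi_d)\left(1+\frac{E_{w,d}}{c\ell^3}\right)^{-1}. \tag{13}
$$
The observables $\zeta_w\otimes1$, $1\otimes\zeta_d$ and $\lambda$ commute, so they have a joint distribution in the state $\rho^{\otimes w}\otimes\xi_d$. By Lemma 2, $\lambda/(w+d)$ converges in probability to the spectrum of $m:=(\kappa\rho+\xi_1)/(\kappa+1)$. By (3), (11), and $H(\rho)\le-\operatorname{tr}\rho\log m$,
$$
\begin{aligned}
d^{-1}\log E_{w,d}&\ge(\kappa+1)H(m)-\kappa H(\rho)-h(\xi)-o_{\mathbb P}(1)\\
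&\ge-\operatorname{tr}\xi_1\log m-h(\xi)-o_{\mathbb P}(1).
\end{aligned} \tag{14}
$$
As $\kappa\to\infty$, the constant $-\operatorname{tr}\xi_1\log m-h(\xi)$ tends to $I$. Fix $\kappa$ for which it exceeds $1/a$. Then $E_{w,d}/(c\ell^3)\to\infty$ in probability, and (13) tends to zero.

**Case (ii).** Cut each epoch into consecutive blocks of $L$ observations, ignoring the remainder. When block $j$ is complete, measure its diagram $\lambda^{(j)}$ and the eigenvalue $z_j$ of $\zeta_L$. This is a projective measurement with projections in $\mathcal A_L$.

For a run of $k$ consecutive blocks in the epoch, put
$$
E:=\exp\big(kL\,H(\bar\lambda)\big)\prod_jz_j,\qquad \bar\lambda:=\frac1{kL}\sum_j\lambda^{(j)},
$$
where $j$ ranges over the run. Raise an alarm as soon as some run has $E\ge c\ell^2$.

Consider an IID input with any spectrum $p'$. Since $H(\bar\lambda)\le-\sum_i\bar\lambda_i\log p'_i$, almost surely
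$$
E\le\prod_j\frac{z_j}{(p')^{\lambda^{(j)}}}.
$$
The factors are independent, and by (3) each has mean at most $\operatorname{tr}\zeta_L\le1$. There are at most $\ell^2$ runs. By Markov's inequality, the probability of a false alarm in the epoch is at most $1/c$.

Now let $u$ be good. To bound $\mu_u$ we may suppose that the measurements continue after an alarm. Take the run of all blocks contained in (12). It covers all but $O(L)=o(d)$ observations of (12). At most one of its blocks straddles the change-point, and that block has $|\log z_j|=O(L)$.

Each of the other blocks has marginal state $\rho^{\otimes L}$ or $\xi_L$. For a post-change block, Lemma 2 and (11) show that
$$
\|\lambda^{(j)}/L-x\|\quad\text{and}\quad\big(-L^{-1}\log z_j-h(\xi)\big)^+
$$
tend to zero in probability. They are bounded, so they also tend to zero in mean. The same holds for pre-change blocks, with $p$ and $H(p)$ in place of $x$ and $h(\xi)$. Convergence in mean is preserved by averaging over blocks, whatever their dependence.

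Therefore (14) holds for $E$, uniformly over good $u$, with $\rho$ and $\xi_1$ replaced by $\operatorname{diag}p$ and $\operatorname{diag}x$. Its last constant now tends to $I_0$ as $\kappa\to\infty$. Fix $\kappa$ for which it exceeds $1/a$. Then $E\ge c\ell^2$ with probability tending to one. □

In case (i), when $I>0$, the delay is $o(L)$. So with high probability the alarm comes before any post-change observation has left the window.

## 5 Lower bounds

The lower bounds need less than non-disturbance. A monitor is *$L$-transparent* if it has window $L$ and, for every state $\rho'$ and every $n>L$, on input $\rho'^{\otimes n}$ the first $n-L$ observations are in the state $\rho'^{\otimes(n-L)}$ after step $n$.

Nothing is required of the observations still in the window. For instance, the monitor may consume $L-1$ observations for tomography and shift later ones into their places.

**Theorem 3.** *Let $\rho$ be invertible, $\xi$ ergodic, and $\nu\le c$. Let $\tau_c$ be monitors valid at level $c$, which may depend on $\rho$, $\xi$ and $\nu$.*

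*(i) $P_c(a)\to0$ for every $a<1/I$.*

*(ii) If $\tau_c$ is $L$-transparent with $L=o(\log c)$, then $P_c(a)\to0$ for every $a<1/I_0$.*

*(iii) Suppose that $\rho\xi_1\ne\xi_1\rho$ and that $\tau_c$ is $L$-transparent with $L\le K\log c$ for a constant $K$. Then $P_c(a)\to0$ for some $a>1/I$ depending only on $K$, $\rho$ and $\xi$.*

The idea for (ii) and (iii) is to rotate the pre-change state towards $\xi_1$. After the rotation the change is harder to see, and the probability of a quick alarm is polynomially small in $c$. This probability is an entire function of the angle. Transparency bounds its growth in terms of $L$ rather than $\nu$, which forces it to be small at angle zero as well.

**Lemma 1.** *For each $\delta\in(0,1]$ there is $\beta=\beta(\delta)>0$ with the following property. In the setting of Theorem 3, let $\tau_c$ be $L$-transparent and let $d:=\lfloor a\log c\rfloor$. Let $A$ be self-adjoint with $\|A\|\le1$, and put $U_t:=e^{-itA}$ and $\rho_t:=U_t\rho U_t^*$. Fix $\theta,\epsilon>0$ such that*
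$$
B:=1-a\big(I(\xi\|\rho_\theta)+\epsilon+2\delta\theta/p_r\big)>0.
$$
*Then*
$$
P_c(a)\le4e^{18\theta^2L}(dc^{-B})^\beta+o(1).
$$

*Proof.* By Lemma 4(b) there are positive operators $\tilde\xi_d$ with
$$
\operatorname{tr}\tilde\xi_d\le1,\qquad\|\tilde\xi_d-\xi_d\|_1\to0,\qquad\tilde\xi_d\le e^{d(I(\xi\|\rho_\theta)+\epsilon)}\rho_\theta^{\otimes d}.
$$
For real $t$ define
$$
f(t):=\operatorname{tr}(\rho_t^{\otimes\nu}\otimes\tilde\xi_d)(W_\nu-W_{\nu+d}).
$$
For $c\ge2$, validity and $\nu\le c$ give $\mathbb P(\tau_c>\nu)\ge(1-1/c)^c\ge1/4$. Hence $P_c(a)\le4f(0)+o(1)$.

Let $t\in[\theta,(1+\delta)\theta]$. Then $\|\rho_\theta-\rho_t\|\le2\delta\theta$, and so $\rho_\theta\le(1+2\delta\theta/p_r)\rho_t$. By (2), the probability of $\nu<\tau_c\le\nu+d$ under $\mathbb P_{\rho_t}$ is at most $d/c$. Therefore
$$
0\le f(t)\le dc^{-B}\quad\text{for }t\in[\theta,(1+\delta)\theta]. \tag{15}
$$

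Next we continue $f$ analytically. Put $k:=\min(L,\nu)$ and dilate the first $\nu$ steps to an isometry
$$
J:\mathbf Z^{\otimes\nu}\to\mathbf Z^{\otimes(\nu-k)}\otimes\mathbf M.
$$
Here $\mathbf M$ comprises the last $k$ observations, the memory, the record of outcomes, and an environment. Later steps do not touch the first $\nu-k$ observations. So there is an effect $T$ on $\mathbf M$, depending on $\tilde\xi_d$ but not on $t$, such that
$$
f(t)=\operatorname{tr}(1\otimes T)J\rho_t^{\otimes\nu}J^*.
$$

For complex $t$ put
$$
G(t):=\big(U_{-t}^{\otimes(\nu-k)}\otimes1\big)\,J\,\big(U_t\rho^{1/2}\big)^{\otimes\nu}.
$$
For real $t$ the first factor is unitary and commutes with $1\otimes T$. Thus $\operatorname{tr}G(\bar t)^*(1\otimes T)G(t)$ is an entire extension of $f$.

Transparency and homogeneity give, for every positive $X$ on $\mathbf Z$,
$$
\operatorname{tr}_{\mathbf M}JX^{\otimes\nu}J^*=(\operatorname{tr}X)^kX^{\otimes(\nu-k)}.
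$$
Take $X=U_t\rho U_t^*$ and write $y:=\operatorname{Im}t$. Since $U_{-t}XU_{-t}^*=\rho$, we obtain
$$
\|G(t)\|_2^2=(\operatorname{tr}X)^k=\big(\operatorname{tr}\rho e^{2yA}\big)^k.
$$
Hoeffding's lemma gives $\operatorname{tr}\rho e^{2yA}\le\exp(2y\operatorname{tr}\rho A+2y^2)$. The linear terms for $t$ and $\bar t$ cancel, and so
$$
|f(t)|\le\|G(\bar t)\|_2\|G(t)\|_2\le e^{2Ly^2}. \tag{16}
$$

Consider the disc $|t|<3\theta$ with the segment in (15) removed. Let $\beta>0$ be the harmonic measure of the segment as seen from $0$. By scaling, $\beta$ depends only on $\delta$. The two-constants theorem [18] bounds $|f(0)|$ by $M_1^\beta M_2^{1-\beta}$, where $M_1$ and $M_2$ bound $|f|$ on the segment and on the circle. By (15) and (16),
$$
f(0)\le(dc^{-B})^\beta e^{18\theta^2L}.
$$
□

*Proof of Theorem 3.* (i) Let $d:=\lfloor a\log c\rfloor$. Averaging $W_\nu-W_{\nu+d}$ over the first $\nu$ observations, in the state $\rho^{\otimes\nu}$, gives an effect $T$ on $\mathbf Z^{\otimes d}$. It satisfies
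$$
\operatorname{tr}\rho^{\otimes d}T\le d/c,\qquad P_c(a)\le4\operatorname{tr}\xi_dT.
$$
Since $aI<1$, we have $d/c\le e^{-d(I+\epsilon)}$ for some $\epsilon>0$ and all large $c$. Apply Lemma 4(a).

(ii) Write a unitary attaining $I_0$ as $e^{-i\pi A}$ with $\|A\|\le1$, and take $\theta=\pi$. Since $aI_0<1$, small enough $\delta$ and $\epsilon$ give $B>0$. As $L=o(\log c)$, Lemma 1 yields $P_c(a)\le c^{-\beta B+o(1)}+o(1)$.

(iii) The operator $C:=i[\log\rho,\xi_1]$ is self-adjoint and nonzero. Take $A:=-C/\|C\|$. The derivative of $t\mapsto I(\xi\|\rho_t)$ at zero is $\operatorname{tr}AC=:-4\gamma<0$. Since this function is nonnegative, $I>0$.

Put $\delta:=\min(1,\gamma p_r/2)$ and $\beta:=\beta(\delta)$. Choose $\theta>0$ so small that
$$
I(\xi\|\rho_\theta)\le I-3\gamma\theta,\qquad18K\theta<\frac{\beta\gamma}{2I}.
$$
Set $\epsilon:=\gamma\theta$ and $a:=1/(I-\gamma\theta/2)>1/I$. Then
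$$
B\ge1-a(I-\gamma\theta)=\frac{a\gamma\theta}2\ge\frac{\gamma\theta}{2I}.
$$
Hence $18K\theta^2<\beta B$, and Lemma 1 gives $P_c(a)\to0$. □

## 6 Comparison with existing methods

For classical data, the study of the efficiency of conformal e-testing was begun in [22]. Bhattacharyya and Ramdas [3] obtain first-order optimal delays with conformal martingales, on general observation spaces, when the data are IID on each side of the change. Classical data can be copied, so disturbance does not arise there.

For quantum data, Fanizza, Hirche and Calsamiglia [8] show that the optimal mean delay is asymptotically $\log c/D(\sigma\|\rho)$ for known states. They ask about achievability for non-IID states. Grootveld et al. [9] allow an unknown IID post-change state. The present results differ as follows.

- **Knowledge.** The measurements in [8, 9] are built from $\rho$. Theorem 2 needs neither state and allows any ergodic post-change source. In exchange it needs $\nu\gg\log c$ pre-change observations.
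- **Disturbance.** Our monitors return every IID stream intact. Spectrum estimation [16] and permutation tests for the identity of pure states [5] are earlier measurements of this kind. Theorem 1 shows that measurements built from permutations can imitate every test of the IID assumption.
- **Criterion.** The papers [8, 9] bound the mean delay. Theorem 2 bounds the delay only in probability, and its monitors may miss a change with a probability that tends to zero.
- **Window.** The observations held back act as a quantum reference frame [1]. Theorems 2 and 3 determine how large this frame must be. Parts (ii) and (iii) of Theorem 3 use exact transparency for all IID inputs, and we make no such claim for approximately transparent monitors.

Merging non-commuting tests through their sum is also the idea of the quantum OR lemma [12], which treats a fixed collection of tests. Rule (5) does this online.

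## 7 Conclusion

Under the assumptions of Theorems 2 and 3, a quantum stream can be monitored with no disturbance, no knowledge of its states, and no first-order loss in delay. For non-commuting $\rho$ and $\xi_1$ this is possible exactly when $L/\log c\to\infty$.

The optimal delay for $L$ proportional to $\log c$ remains open. Other directions are the mean delay of window-limited monitors, infinite-dimensional observations, and efficient circuits for (5).

## A Lemmas on ergodic sources

We use three published facts.

**(E1) Mean ergodic theorem** [19]. For an operator $A$ on $\mathbf Z$, let $\hat A$ be the average of its copies on $n$ observations. If $\xi$ is ergodic, then $\|(\hat A-\operatorname{tr}\xi_1A)\xi_n^{1/2}\|_2\to0$.

**(E2) Universal typical subspaces** ([15]; see also [2]). For $0<R<R'$ there are projections $P_n$ on $\mathbf Z^{\otimes n}$ with $\operatorname{tr}P_n\le e^{nR'}$ for large $n$, such that $\operatorname{tr}\xi_nP_n\to1$ for every ergodic $\xi$ with $h(\xi)<R$.

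**(E3) Ergodic Stein lemma** [4]. Let $\xi$ be ergodic, $\rho$ invertible, and $\alpha\in(0,1)$. The minimum of $\operatorname{tr}\rho^{\otimes n}P$ over projections $P$ with $\operatorname{tr}\xi_nP\ge\alpha$ is $e^{-nI(\xi\|\rho)+o(n)}$.

For IID states the next lemma follows from the spectrum estimation theorem [16]. By (E1) it applies to the states $\xi_n$, with $m=\xi_1$. It also applies to $\rho^{\otimes\kappa d}\otimes\xi_d$, with $m=(\kappa\rho+\xi_1)/(\kappa+1)$.

**Lemma 2.** *Let $m$ be a state on $\mathbf Z$. Along a sequence $n\to\infty$, let $\omega_n$ be states on $\mathbf Z^{\otimes n}$ such that $\|(\hat A-\operatorname{tr}mA)\omega_n^{1/2}\|_2\to0$ for every $A$. Then $\lambda/n$, measured in $\omega_n$, converges in probability to the spectrum of $m$.*

*Proof.* Let $F_{ij}:=|i\rangle\langle j|$. The Gelfand invariant
$$
C_k:=\sum_{i_1,\dots,i_k}\hat F_{i_1i_2}\hat F_{i_2i_3}\cdots\hat F_{i_ki_1}
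$$
commutes with permutations and with all $U^{\otimes n}$. So it acts as a scalar $c_k(\lambda)$ on each block. Since $\|\hat F_{ij}\|\le1$, telescoping gives, for any states $\omega$ and $m$,
$$
\|(C_k-\operatorname{tr}m^k)\omega^{1/2}\|_2\le kr^k\max_{i,j}\|(\hat F_{ij}-\operatorname{tr}mF_{ij})\omega^{1/2}\|_2. \tag{17}
$$

A unit highest-weight vector $e$ in the block $\lambda$ satisfies $\hat F_{ii}e=(\lambda_i/n)e$. For $i<j$ it also satisfies $\hat F_{ij}e=0$ and $\|\hat F_{ji}e\|^2=(\lambda_i-\lambda_j)/n^2$. Applying (17) to $\omega=ee^*$ and $m=\operatorname{diag}(\lambda/n)$ gives
$$
c_k(\lambda)=\sum_i(\lambda_i/n)^k+O(n^{-1/2}).
$$
Applying (17) to $\omega_n$ now shows that $\sum_i(\lambda_i/n)^k\to\operatorname{tr}m^k$ in probability. The power sums with $k\le r$ determine the ordered spectrum continuously. □

**Lemma 3.** *There are $\zeta_n\in\mathcal A_n$ with $\operatorname{tr}\zeta_n\le1$ and $\zeta_n\ge r^{-n}/2$ that satisfy (11) for every ergodic $\xi$.*

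*Proof.* Enumerate the rational pairs $0<R<R'$ by $k=1,2,\dots$, and let $P_{n,k}$ be the projections from (E2). Following [14], let $\bar P_{n,k}$ project onto the span of the images of the range of $P_{n,k}$ under all $U^{\otimes n}$. Then
$$
\bar P_{n,k}\in\mathcal A_n,\qquad \bar P_{n,k}\ge P_{n,k},\qquad \operatorname{tr}\bar P_{n,k}\le N_n\operatorname{tr}P_{n,k}.
$$
Omitting zero projections, put
$$
\zeta_n:=\frac{1}{2r^n}+\sum_k2^{-k-1}\frac{\bar P_{n,k}}{\operatorname{tr}\bar P_{n,k}}.
$$

Given $\xi$ and $\epsilon>0$, choose $k$ with $h(\xi)<R<R'<h(\xi)+\epsilon$. Let $Y_n$ be the spectral projection on which $\zeta_n<e^{-n(h(\xi)+\epsilon)}$. Since $P_{n,k}\le e^{nR'+o(n)}\zeta_n$, we have
$$
\|Y_nP_{n,k}\|^2=\|Y_nP_{n,k}Y_n\|\to0.
$$
Hence
$$
\|Y_n\xi_n^{1/2}\|_2\le\|Y_nP_{n,k}\|+\|(1-P_{n,k})\xi_n^{1/2}\|_2\to0,
$$
which is (11). □

**Lemma 4.** *Let $\xi$ be ergodic, $\rho$ invertible, and $\epsilon>0$. Put $\Lambda_d:=e^{d(I(\xi\|\rho)+\epsilon)}\rho^{\otimes d}$.*

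*(a) The supremum of $\operatorname{tr}\xi_dT$ over effects $T$ with $\operatorname{tr}\Lambda_dT\le1$ tends to zero.*

*(b) There are operators $0\le\tilde\xi_d\le\Lambda_d$ with $\operatorname{tr}\tilde\xi_d\le1$ and $\|\tilde\xi_d-\xi_d\|_1\to0$.*

*Proof.* (a) Suppose that $\operatorname{tr}\Lambda_dT\le1$ and $\operatorname{tr}\xi_dT\ge2\alpha$ for a fixed $\alpha>0$. Let $P$ be the spectral projection on which $T\ge\alpha$. Then $\operatorname{tr}\xi_dP\ge\alpha$ and $\operatorname{tr}\Lambda_dP\le1/\alpha$. For large $d$ this contradicts (E3).

(b) We use the smoothing argument of [7]. Write $\Lambda=\Lambda_d$. Let $\Delta$ be the positive part of $\xi_d-\Lambda$, and let $P$ be its support projection. Then $\operatorname{tr}\Lambda P\le\operatorname{tr}\xi_dP\le1$, so $\operatorname{tr}\Delta\le\operatorname{tr}\xi_dP\to0$ by (a).

The operator $G:=\Lambda^{1/2}(\Lambda+\Delta)^{-1/2}$ is a contraction. Since $\xi_d\le\Lambda+\Delta$, the operator $\tilde\xi_d:=G\xi_dG^*$ satisfies $\tilde\xi_d\le\Lambda$ and has trace at most one. Moreover,
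$$
\begin{aligned}
\|(1-G)\xi_d^{1/2}\|_2^2&\le\operatorname{tr}(\Lambda+\Delta)(2-G-G^*)\\
&=2\operatorname{tr}(\Lambda+\Delta)-2\operatorname{tr}\Lambda^{1/2}(\Lambda+\Delta)^{1/2}\le2\operatorname{tr}\Delta.
\end{aligned}
$$
Therefore $\|\tilde\xi_d-\xi_d\|_1\le2\sqrt{2\operatorname{tr}\Delta}\to0$. □
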